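# The exact convergence exponent of the continuation method with the trusty time-stepping scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Lv and Sun proved that their continuation method Ptctr for linearly constrained optimization satisfies $\liminf\|P\nabla f(x_k)\|=0$ when the Hessian is Lipschitz continuous and the level set and the quasi-Newton matrices are bounded. For methods of this type, the best general iteration bound is $o(\epsilon^{-2})$. We determine the exact exponent without changing the algorithm. If $f$ has smoothness order $p>2$ and the reduced Hessian has corank at most $\kappa\ge1$ at the stationary cluster points, then the projected gradients of the accepted iterations are $q$-summable, where $q=\min\{2,\,1+(\kappa-1)/(p-1)\}$. Hence $o(\epsilon^{-q})$ iterations suffice, and $o(\epsilon^{-1-\delta})$ suffice for every $C^\infty$ objective and every $\delta>0$. Neither convexity nor a Łojasiewicz inequality is needed, and a weighted version holds with no assumption on the matrices. We also prove that no smaller exponent is valid for Ptctr, with its BFGS update and its published initialization.

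## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

where $f$ may be nonconvex and $A\in\mathbb R^{m\times n}$ has rank $m<n$. Noisy constraints that are rank-deficient or inconsistent reduce to this case by the preprocessing in [11]. We write $P$ for the orthogonal projector onto the null space of $A$, and $g_k=P\nabla f(x_k)$.

Luo, Lv and Sun [11] solve (1) by linearly implicit Euler steps along the projected gradient flow, using BFGS matrices and a trust-region rule for the time step. Their main theorem gives $\liminf\|g_k\|=0$. It assumes a Lipschitz Hessian, a bounded level set and bounded matrices $B_k$. Variants of the method appear in [12, 13].

More is known for related regularization and trust-region methods. With bounded matrices, the gradients tend to zero [9], and $O(\epsilon^{-2})$ iterations give $\|g_k\|\le\epsilon$ [18]. Gratton, Sim and Toint [7] refine bounds of this kind to $o(\epsilon^{-2})$. Powell [14] and Toint [17] allow the matrices to grow. If $\|B_k\|=O(k^\alpha)$, the known bounds are $O(\epsilon^{-2/(1-\alpha)})$ for $\alpha<1$ and $\exp(O(\epsilon^{-2}))$ for $\alpha=1$ [6, 10]; see also [15].

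Faster rates for such methods rely on convexity [8] or on a Kurdyka–Łojasiewicz inequality [1, 20], which can fail for $C^\infty$ functions. Improvements in fixed dimension are known for algorithms that search grids [3, 19].

The exponent 2 is usually regarded as sharp. In the standard examples, however, either the distance travelled [5, 6, 10] or the dimension [4] is unbounded as $\epsilon\to0$. They leave open what happens on a fixed problem with a bounded level set, which is the setting of [11].

We show that the exponent in this setting is

$$q=q(p,\kappa)=\min\Big\{2,\ 1+\frac{\kappa-1}{p-1}\Big\}. \tag{2}$$

Here $p$ is the smoothness order, with $p=3$ for a Lipschitz Hessian, and $\kappa\ge1$ bounds the corank of the reduced Hessian at the stationary cluster points. The choice $\kappa=n-m$ is always allowed. For bounded matrices, some special cases are as follows.

| Objective | Corank | Iterations needed for $\lVert g_k\rVert\le\epsilon$ |
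|---|---|---|
| Lipschitz Hessian | at most 1 | $o(\epsilon^{-1})$ |
| Lipschitz Hessian | at most 2 | $o(\epsilon^{-3/2})$ |
| Lipschitz Hessian | 3 or more | $o(\epsilon^{-2})$, the known bound |
| $C^\infty$ | arbitrary | $o(\epsilon^{-1-\delta})$ for every $\delta>0$ |

The exponent $q$ also replaces 2 in the bounds for growing matrices.

The reason for the gain is that $f$ decreases at each accepted iteration, while the values it takes at nearly stationary points form a small set. Yomdin's quantitative Sard theorem [22, 23] measures such sets and is our main tool. We combine it with the Lyapunov–Schmidt reduction, which replaces the dimension by the corank, and with a porosity argument, which gives summability at the endpoint $q$. A qualitative endpoint form of Sard's theorem is due to Bates [2]. We know of no earlier derivation of (2) for a descent method.

Section 2 recalls the method. Section 3 proves the upper bound. Section 4 constructs problems showing that it is sharp, and Section 5 concludes.

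## 2 The Continuation Method with the Trusty Time-stepping Scheme

### 2.1 The Iteration

We state the method of [11] in terms of the inverse time step $\tau_k=1/\Delta t_k$.

**Algorithm 1 (Ptctr).** Take a feasible $x_0$, and set $B_0=I$ and $\tau_0=\max\{100,\|g_0\|\}$. Repeat the following steps while $g_k\neq0$.

1. Test whether
$$\tau_kI+B_k\succ0\quad\text{and}\quad \tau_kI+B_k-PB_kP\succ0. \tag{3}$$
If not, set $\rho_k=-1$. Otherwise set $d_k=-(\tau_kI+B_k)^{-1}g_k$, $s_k=Pd_k$, and
$$\mathrm{pred}_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{\mathrm{pred}_k}.$$
2. If $\rho_k\le\eta_a=10^{-6}$, keep $x_k$ and $B_k$. Otherwise accept $x_{k+1}=x_k+s_k$ and, with $y_k=g_{k+1}-g_k$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{4}$$
3. Halve $\tau_k$ if $|1-\rho_k|\le1/4$, double it if $|1-\rho_k|\ge3/4$, and keep it otherwise.

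We consider infinite runs, since a run that stops has found a Karush–Kuhn–Tucker (KKT) point. Let $\mathcal A$ be the set of accepted iterations, and put

$$f_k=f(x_k),\qquad M_k=1+\max_{j\le k}\|B_j\|,\qquad K(\epsilon)=\min\{k:\|g_k\|\le\epsilon\}.$$

### 2.2 Smoothness and Corank

Let $p>2$ be real and $\ell=\lceil p\rceil-1$. A function has *order $p$* if it is $C^\ell$ and its derivatives of order $\ell$ are locally Hölder continuous with exponent $p-\ell\in(0,1]$.

Let the columns of $Z$ be an orthonormal basis of the null space of $A$. Put $F(u)=f(x_0+Zu)$ and $x_k=x_0+Zu_k$. Then $\|g_k\|=\|\nabla F(u_k)\|$, and the KKT points of (1) correspond to the stationary points of $F$. The *corank* of such a point is $\dim\ker\nabla^2F(u)$.

Throughout, $C$ denotes a constant that may change from line to line.

## 3 Algorithm Analysis

In this section $f$ has order $p>2$ and the level set $S_f=\{x:Ax=b,\ f(x)\le f(x_0)\}$ is bounded. We do not use formula (4), so the $B_k$ may be any symmetric matrices.

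We first estimate the model decrease and the time step. These two lemmas follow the analysis of [11] while keeping track of $M_k$.

**Lemma 1.** *If (3) holds, then $\mathrm{pred}_k\ge\|g_k\|^2/(2(\tau_k+\|B_k\|))$.*

**Proof.** Since $-g_k^Ts_k=d_k^T(\tau_kI+B_k)d_k$, we have

$$\mathrm{pred}_k=\tfrac12g_k^T(\tau_kI+B_k)^{-1}g_k+\tfrac12d_k^T(\tau_kI+B_k-PB_kP)d_k .$$

The second term is nonnegative, and the first has the stated lower bound. ∎

**Lemma 2.** *There are constants $c_1>0$ and $c_2\in(0,1]$ such that $\tau_k\le c_1M_k$ for all $k$, and*

$$f_k-f_{k+1}\ge c_2\|g_k\|^2/M_k\qquad(k\in\mathcal A). \tag{5}$$

**Proof.** Let $\Gamma$ bound $\|\nabla f\|$ on $S_f$, and let $\Lambda$ bound $\|\nabla^2f\|$ within distance one of $S_f$. Put $\hat c=12+12\Lambda+2\Gamma$.

Suppose $\tau_k\ge\hat cM_k$. Then (3) holds and $\|s_k\|\le3\|g_k\|/(2\tau_k)\le1$. Lemma 1 gives $\mathrm{pred}_k\ge3\|g_k\|^2/(8\tau_k)$. By Taylor's theorem,

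$$|\rho_k-1|\le\frac{(M_k+\Lambda)\|s_k\|^2}{2\,\mathrm{pred}_k}\le\frac{3(M_k+\Lambda)}{\tau_k}\le\frac14,$$

so $\tau_k$ is halved. Since $M_k$ is nondecreasing, induction gives $\tau_k\le c_1M_k$ with $c_1=\max\{\tau_0,2\hat c\}$. Lemma 1 now gives (5) with $c_2=\eta_a/(2c_1+2)$. ∎

The usual analysis sums (5) and bounds the result by $f_0-\inf_{S_f} f$. To do better, we measure the range of $f$ over nearly stationary points. We use the following published result.

**Lemma 3 (Yomdin [22]; see also [23]).** *Let $\pi$ be a polynomial of degree at most $\ell$ on $\mathbb R^\kappa$, let $Q$ be a cube of side $r$, and let $\epsilon>0$. Then $\{\pi(v):v\in Q,\ \|\nabla\pi(v)\|\le\epsilon\}$ can be covered by $C(\kappa,\ell)$ intervals of length $\epsilon r$.*

For a function $\phi$ and a bounded set $U$, let $\mu_{\phi,U}(\epsilon)$ be the Lebesgue measure of the closed $\epsilon^2$-neighbourhood of

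$$\{\phi(v):v\in U,\ \|\nabla\phi(v)\|\le\epsilon\}.$$

This quantity is nondecreasing in $\epsilon$.

**Lemma 4.** *Let $1\le\kappa<p$, and let $\phi$ have order $p$ near a closed cube $Q_0\subset\mathbb R^\kappa$. Then, with $q=q(p,\kappa)$,*

$$\int_0^1\mu_{\phi,Q_0}(\epsilon)\,\epsilon^{q-3}\,d\epsilon<\infty .$$

**Proof.** Rescaling the cube changes $\epsilon$ only by a constant factor, so we take $Q_0=[0,1]^\kappa$. Write $\mu=\mu_{\phi,Q_0}$, $r_j=2^{-j}$ and $\epsilon_j=r_j^{p-1}$. Since $\epsilon_j^{q-2}=r_j^{\kappa-p}$, it suffices to prove

$$\sum_{j\ge0}\mu(\epsilon_j)\,r_j^{\kappa-p}<\infty. \tag{6}$$

Put $E_j=\{v\in Q_0:\epsilon_{j+1}<\|\nabla\phi(v)\|\le\epsilon_j\}$. Let $\mathcal Q_j$ be the family of closed dyadic subcubes of side $r_j$ that meet $E_j$, and let $N_j$ be their number.

*(i) Values on one cube.* Let $Q$ be a dyadic subcube of side $r_j$, and let $\pi$ be the Taylor polynomial of $\phi$ of degree $\ell$ at its centre. Then

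$$\|\nabla^i(\phi-\pi)\|\le Cr_j^{p-i}\quad\text{on }Q,\qquad i=0,1,2. \tag{7}$$

Where $\|\nabla\phi\|\le\epsilon_j$, we therefore have $\|\nabla\pi\|\le C\epsilon_j$. By Lemma 3 and (7), the values of $\phi$ at these points of $Q$ are covered by $C$ intervals of length $r_j^p$.

*(ii) Counting cubes over all scales.* We claim that

$$\sum_{j\ge0}N_jr_j^\kappa<\infty. \tag{8}$$

Let $Q\in\mathcal Q_j$ and $T=\max_Q\|\nabla\phi\|$. Since $T>\epsilon_{j+1}$, (7) gives $\max_Q\|\nabla\pi\|\le CT$. Equivalence of norms on polynomials of bounded degree, after scaling, gives $\max_Q\|\nabla^2\pi\|\le CT/r_j$. Using (7) again, we obtain $\max_Q\|\nabla^2\phi\|\le CT/r_j$.

Hence there is an integer $j_0\ge2$, independent of $j$ and $Q$, with the following property. If $Q^*\subset Q$ is a dyadic cube of side $r_{j+j_0}$ containing a point where $T$ is attained, then

$$\|\nabla\phi\|\ge T/2>\epsilon_{j+2}\quad\text{on }Q^*.$$

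Choose one such $Q^*$ for each $Q$.

For $i\ge j+j_0$, the cube $Q^*$ misses $E_i$. A cube of $\mathcal Q_i$ therefore cannot be contained in $Q^*$, so their interiors are disjoint. Consequently, the cubes $Q^*$ whose indices $j$ lie in one residue class modulo $j_0$ have pairwise disjoint interiors. Comparing volumes gives $\sum_jN_jr_j^\kappa\le j_02^{j_0\kappa}$, which proves (8).

*(iii) Summation.* Given $j$, put $J=\lfloor2j(p-1)/p\rfloor\ge j$. Then $\epsilon_j^2\le r_i^p$ for $i\le J$. The set $\{\|\nabla\phi\|\le\epsilon_j\}$ is the union of $E_j,\dots,E_{J-1}$ and $\{\|\nabla\phi\|\le\epsilon_J\}$. Apply (i) to the cubes of $\mathcal Q_j,\dots,\mathcal Q_{J-1}$ and to all $r_J^{-\kappa}$ dyadic cubes of side $r_J$. This gives

$$\mu(\epsilon_j)\,r_j^{\kappa-p}\le C\sum_{i\ge j}N_ir_i^\kappa\,2^{-(i-j)(p-\kappa)}+C\,2^{-(J-j)(p-\kappa)} .$$

The first term is summable in $j$ by (8) and $\kappa<p$. The second is summable because $J-j\ge j(p-2)/p-1$. This proves (6). ∎

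Next we eliminate the directions in which the Hessian is nonsingular.

**Lemma 5.** *Let $1\le\kappa<p$ and $q=q(p,\kappa)$. Every stationary point $\bar u$ of $F$ of corank at most $\kappa$ has a bounded open neighbourhood $U$ such that*

$$\int_0^1\mu_{F,U}(\epsilon)\,\epsilon^{q-3}\,d\epsilon<\infty. \tag{9}$$

**Proof.** Use orthogonal coordinates $(v,w)$ centred at $\bar u$, with $v$ in the kernel of $\nabla^2F(\bar u)$. Then $\nabla^2_{ww}F(\bar u)$ is invertible. By the implicit function theorem, $\nabla_wF(v,w)=0$ has a local solution $w=\omega(v)$ with the same regularity as $\nabla F$.

Put $\phi(v)=F(v,\omega(v))$. Since $\nabla\phi(v)=\nabla_vF(v,\omega(v))$, the function $\phi$ has order $p$.

Choose a small closed cube $Q$ and an open ball $W$, both centred at zero, such that $\omega(Q)\subset W$ and $\nabla^2_{ww}F$ stays close to $\nabla^2_{ww}F(\bar u)$ on $Q\times W$. On this set, $\|w-\omega(v)\|\le C\|\nabla_wF(v,w)\|$. Therefore

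$$\|\nabla\phi(v)\|\le C\|\nabla F(v,w)\|,\qquad |F(v,w)-\phi(v)|\le C\|\nabla F(v,w)\|^2 .$$

For $U=\operatorname{int}Q\times W$, it follows that $\mu_{F,U}(\epsilon)\le\mu_{\phi,Q}(C\epsilon)$.

If the corank is positive, (9) follows from Lemma 4, because $q(p,\cdot)$ is nondecreasing. If it is zero, then $\phi$ is a single number and $\mu_{F,U}(\epsilon)\le C\epsilon^2$, which also gives (9). ∎

These estimates yield the main result.

**Theorem 1.** *Let $f$ have order $p>2$, and let $S_f$ be bounded. Let $\{x_k\}$ be generated by Algorithm 1 with arbitrary symmetric matrices $B_k$. Suppose that every cluster point that is a KKT point has corank at most $\kappa$, where $\kappa\ge1$, and put $q=q(p,\kappa)$. Then*

$$\sum_{k\in\mathcal A}\frac{\|g_k\|^q}{M_k}<\infty. \tag{10}$$

*If, in addition, $\Sigma_K=\sum_{k=0}^K1/M_k$ tends to infinity, then*

$$\min_{k\le K}\|g_k\|=o\big(\Sigma_K^{-1/q}\big). \tag{11}$$

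**Proof.** Summing (5) proves (10) with exponent 2. This settles the case $\kappa\ge p$, so let $\kappa<p$.

The stationary cluster points of $\{u_k\}$ form a compact, possibly empty, set. Cover it by finitely many neighbourhoods from Lemma 5. There is $\delta\in(0,1/2]$ such that every $u_k$ with $\|g_k\|\le\delta$ lies in their union, since otherwise there would be a stationary cluster point outside it. The indices with $\|g_k\|>\delta$ contribute a finite amount to (10), because for them $\|g_k\|^q\le\delta^{q-2}\|g_k\|^2$.

Fix one neighbourhood $U$, and put $\mathcal A_U=\{k\in\mathcal A:u_k\in U,\ \|g_k\|\le1/2\}$. By (5), the intervals

$$I_k=\big(f_k-c_2\|g_k\|^2/M_k,\ f_k\big],\qquad k\in\mathcal A_U,$$

are disjoint. If $\|g_k\|\le\epsilon$, then $I_k$ lies in the set whose measure is $\mu_{F,U}(\epsilon)$. Hence

$$c_2\sum_{k\in\mathcal A_U,\ \|g_k\|\le\epsilon}\frac{\|g_k\|^2}{M_k}\le\mu_{F,U}(\epsilon).$$

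Multiply by $\epsilon^{q-3}$ and integrate over $(0,1)$. Since $\int_t^1\epsilon^{q-3}d\epsilon\ge t^{q-2}/4$ for $0<t\le1/2$, (9) gives $\sum_{\mathcal A_U}\|g_k\|^q/M_k<\infty$. This proves (10).

For (11), we account for the rejected iterations by Powell's counting argument [14]. Let $a_k$ be the number of accepted iterations before iteration $k$. A rejection doubles $\tau$, and an acceptance at most halves it. Thus

$$c_1M_k\ge\tau_k\ge\tau_02^{k-2a_k}.$$

The indices with $a_k\le k/3$ therefore contribute a bounded amount to $\Sigma_K$. If $a_k>k/3$, then the $(\lfloor k/3\rfloor+1)$-th accepted index $k'$ is smaller than $k$, so $1/M_k\le1/M_{k'}$. Each $k'$ is used at most three times. Hence

$$\Sigma_K\le C+3\sum_{k\in\mathcal A,\ k\le K}1/M_k .$$

For every fixed $J$, it follows that

$$\Big(\frac{\Sigma_K-C}{3}-J\Big)\min_{k\le K}\|g_k\|^q\le\sum_{k\in\mathcal A,\ k\ge J}\frac{\|g_k\|^q}{M_k}.$$

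Letting first $K$ and then $J$ tend to infinity proves (11). ∎

**Corollary 1.** *Under the assumptions on $f$ and $\kappa$ in Theorem 1, the following statements hold.*

1. *If the $B_k$ are bounded, then $\sum_{k\in\mathcal A}\|g_k\|^q<\infty$, $g_k\to0$, and $K(\epsilon)=o(\epsilon^{-q})$.*
2. *If $\|B_k\|=O(k^\alpha)$ with $0<\alpha<1$, then $K(\epsilon)=o(\epsilon^{-q/(1-\alpha)})$. If $\|B_k\|=O(k)$, then $\log K(\epsilon)=o(\epsilon^{-q})$.*
3. *If $f\in C^\infty$, then both statements hold for every $q>1$, whatever the corank.*

**Proof.** Apply (11) with $K=K(\epsilon)-1$. In the three growth regimes, $\Sigma_K$ is at least a positive multiple of $K$, $K^{1-\alpha}$ and $\log K$, respectively. In the bounded case, $g_k\to0$ because $\mathcal A$ is infinite and rejections do not move the iterate. For the last statement, take $\kappa=n-m$ and $p$ large. ∎

The main theorem of [11] follows from the first statement with $p=3$ and $\kappa=n-m$.

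## 4 Worst-Case Test Problems

We now prove that (2) is sharp for Algorithm 1 itself, including (4) and the initialization. As in [5], we prescribe values and gradients along a run and then interpolate them. The arrangement of the points is inspired by Whitney's example [21].

It suffices to work without constraints. One may add variables on which $f$ does not depend and constrain them to vanish. The matrices then acquire a fixed identity block, and the second test in (3) always holds.

For a step $s=-(\tau I+B)^{-1}g$, put $\beta=s^TBs/\|s\|^2$. Then

$$-g^Ts=(\tau+\beta)\|s\|^2,\qquad \mathrm{pred}=(\tau+\beta/2)\|s\|^2. \tag{12}$$

In both constructions $\tau_0=100$, so every $\tau_k$ belongs to $\mathcal T=\{100\cdot2^i:i\in\mathbb Z\}$. An eigenvalue of $B_k$ near $-75$ then prevents any step with $\tau_k<100$. This is what slows the method down.

### 4.1 Corank One

**Lemma 6.** *For every $q'\in(0,1)$, there is a coercive $f\in C^\infty(\mathbb R^2)$ on which Algorithm 1 is well defined, has bounded matrices, converges to a stationary point of corank one, and satisfies $K(\epsilon)\ge\epsilon^{-q'}$ for all small $\epsilon$.*

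**Proof.** Prescribe $g_0=(-101/2,0)^T$ and $g_1=(0,101/2)^T$. The values $f_0$ and $f_1$ will be chosen so that $\rho_0=\rho_1=1$. Then

$$s_0=(1/2,0)^T,\qquad \tau_1=50,\qquad B_1=\begin{pmatrix}101&101\\101&102\end{pmatrix},$$

and $s=s_1$ is a positive multiple of $(101,-151)^T$.

Let $e$ be the unit vector along $75s-g_1$, and let $w\perp e$ be a unit vector. Then $e^Ts>0$, and $w^Ts\ne0$ because $s$ and $g_1$ are not parallel. Put

$$\xi=\frac{\det B_1}{s^TB_1s},\qquad \lambda=\frac{75\,\xi\,(w^Ts)^2}{75+\xi\,(e^Ts)^2}>0,\qquad \widehat B=\lambda ee^T-75ww^T,$$

and prescribe $y_1=\widehat Bs$. The choice of $\lambda$ gives $\xi\,y_1^Ts=-75\lambda<0$.

The update (4) satisfies $B_2s=y_1$ and $\det B_2=\xi\,y_1^Ts$. Since $y_1^Ts\neq0$, these conditions determine a symmetric $2\times2$ matrix. Thus $B_2=\widehat B$. Moreover, $w^Tg_2=w^T(g_1-75s)=0$ and $g_2^Ts<0$, so $g_2=-\|g_2\|e\ne0$.

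Choose an integer $N\ge2$ with $(2N-2)/(2N-1)>q'$, and put $R=(2N-1)\|g_2\|$. Define

$$f\big(x_2+R(1-t)e+\omega w\big)=\frac{R\|g_2\|}{2N}\,t^{2N}+\frac{\omega^2}{2}.$$

This function has gradient $g_2$ at $x_2$. The vectors $s_0$, $s_1$ and $e$ all have positive first coordinates, so $x_0$ and $x_1$ lie outside the segment $[x_2,x_2+Re]$. We may therefore add smooth bumps, supported away from this segment, that produce the required values and gradients at $x_0$ and $x_1$.

For $0<t\le1$ on the segment, the second derivative along $e$ lies in $(0,1]$. By induction, every later step is parallel to $e$, stays in the segment, has $\tau_k\ge100$, and has $\rho_k\ge1-1/200$. The eigenvalue $-75$ is never changed, and after each step the other eigenvalue lies in $(0,1]$. Corollary 1 gives $t\to0$.

Each step decreases $t$ by at most $t^{2N-1}/(100(2N-1))$, so it increases $t^{-(2N-2)}$ by at most a constant. Hence $\|g_k\|\ge c\,k^{-(2N-1)/(2N-2)}$ for some $c>0$, which proves the bound. ∎

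### 4.2 Two Auxiliary Constructions

From now on $\kappa\ge2$ and $\Theta=2^{\kappa+2}$. The first construction supplies the points that the run will visit.

**Lemma 7.** *Let $1<\kappa'<\min\{\kappa,p\}$. There are points $z_1,z_2,\ldots\to0$ in $\mathbb R^\kappa$ with $\|z_j\|\le1/8$, and radii $r_0=r_1\ge r_2\ge\cdots\to0$ with $r_j^{p-2}\in\mathcal T$, such that for $1\le i<j$,*

$$\|z_i-z_j\|\ge100\,\Theta\,r_{i-1},\qquad \sum_{t=i}^{j-1}\|z_{t+1}-z_t\|^p\le C\|z_i-z_j\|^p. \tag{13}$$

*The indices split into consecutive groups. Group $l$ has $n_l$ members with a common radius $R_l$, where $R_l/R_{l+1}$ is bounded and $n_lR_l^{\kappa'}\to\infty$. The radius $r_1$ can be taken arbitrarily small.*

**Proof.** Choose $\theta$ with $2^{-\kappa/\kappa'}<\theta<\min\{1/2,2^{-\kappa/p}\}$, and an integer $N$ with $2^{\kappa N}\theta^{(N+1)\kappa'}>1$.

Use the alphabet $\{0,1\}^\kappa$, ordered so that the all-ones letter precedes the zero letter. Group $l$ consists of the words made of $l-1$ zero letters, the all-ones letter, and $Nl$ arbitrary letters. Thus $n_l=2^{\kappa Nl}$, and no word is a prefix of another. List all words lexicographically, and assign to a word $\omega$ the point $(8\kappa)^{-1}\sum_t\theta^t\omega_t$.

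Since $\theta<1/2$, two words that first differ in position $t$ give points whose distance lies between two positive multiples of $\theta^t$. Let $R_l$ be the largest number not exceeding $c\,\theta^{(N+1)l}$ with $R_l^{p-2}\in\mathcal T$. For all sufficiently small $c$, the first inequality in (13) and the assertions about the groups follow.

Suppose words $i$ and $j$ first differ in position $t$. All words between them share their first $t-1$ letters. Among these words, at most $2^{\kappa(t'-t+1)}$ consecutive pairs first differ in position $t'\ge t$. The sum in (13) is therefore at most

$$C\sum_{t'\ge t}2^{\kappa(t'-t+1)}\theta^{pt'}\le C\theta^{pt},$$

because $2^\kappa\theta^p<1$. ∎

The second construction shows that arbitrarily small changes of the gradient can almost erase a BFGS matrix. We use the elementary limit

$$y=\delta w\pm\delta^2\frac{s}{\|s\|^2},\quad w\perp s\qquad\Longrightarrow\qquad \frac{yy^T}{y^Ts}\to\pm ww^T\quad(\delta\to0). \tag{14}$$

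Let $B\succeq0$ have rank $t$. We call $(B,g)$ *admissible* in three cases: if $t=0$; if $t=1$ and $Bg\ne0$; or if $t\ge2$ and $Bg$, $B^2g$ are linearly independent.

**Lemma 8.** *Let $(B,g)$ be admissible with $B$ of rank $t$, and let $\tau,\eta>0$. From every pair $(B',g')$ sufficiently close to $(B,g)$ with $B'\succ0$, one can make $t$ steps and updates (4), starting with parameter $\tau$, such that:*

- *every chosen gradient difference satisfies $\|y\|\le\eta$ and $y^Ts>0$;*
- *every matrix is positive definite and has norm at most $\|B\|+\eta$;*
- *the last matrix has norm at most $\eta$.*

*This holds however $\tau$ is halved, kept or doubled between the steps.*

**Proof.** We use induction on $t$, the case $t=0$ being trivial. For $t\ge1$, the step $s=-(\tau I+B)^{-1}g$ satisfies $Bs\ne0$. The matrix

$$G=B-\frac{Bss^TB}{s^TBs}$$

has rank $t-1$ and kernel $\ker B+\mathbb Rs$, and $0\preceq G\preceq B$.

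If $t\ge2$, then $Gg\ne0$. Otherwise $Bg$ would be a multiple of $Bs$, and applying $\tau I+B$ would make $Bg$ and $B^2g$ dependent.

There is an arbitrarily small $w$ in the range of $G$ for which $(G+ww^T,g)$ is admissible. Indeed, $w=0$ works unless $t-1\ge2$ and the projection of $g$ onto this range is an eigenvector of $G$. In that case, take $w$ neither parallel nor orthogonal to that projection. Fix such a $w$ with $\|w\|^2\le\eta/2$, and note that $w\perp s$.

For $(B',g')$ near $(B,g)$, the corresponding $s'$ and $G'$ are near $s$ and $G$. Apply (14), with the plus sign, to the projection of $w$ onto $(s')^\perp$. The updated matrix is positive definite. For small $\delta$, the updated pair lies in the neighbourhoods given by the induction hypothesis for $(G+ww^T,g)$, the tolerance $\eta/2$, and each of the parameters $\tau/2$, $\tau$ and $2\tau$. This completes the induction. ∎

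### 4.3 Higher Corank

**Lemma 9.** *Let $\kappa\ge2$, $p>2$ and $1<q'<q(p,\kappa)$. There is a function $f$ of order $p$ on $\mathbb R^\kappa$ on which Algorithm 1 is well defined, has bounded matrices, converges to a stationary point with zero Hessian, and satisfies $K(\epsilon)\ge\epsilon^{-q'}$ for all small $\epsilon$.*

**Proof.** Apply Lemma 7 with $\kappa'=1+(p-1)(q'-1)$ and $r_1\le1$ small. Put

$$D_j=\|z_{j+1}-z_j\|,\qquad h_j=2^{p+2}\sum_{t\ge j}D_t^p .$$

By (13), the numbers $h_j$ are finite and tend to zero.

We build the run in stages. In stage $j$, write $r=r_j$, $\sigma=r^{p-2}$ and $\gamma=r^{p-1}$. The stage starts in a state with the following properties.

**(E$_j$)** The iterate $a$ satisfies $\|a-z_j\|<\Theta r_{j-1}$ and has value $h_j$ and gradient $-\gamma e$, where $\|e\|=1$. The ray $a+\mathbb R_+e$ passes at distance less than $r$ from $z_{j+1}$. Also $\sigma\le\tau\le100$, $B\succ0$, $\|B\|<150$, and $e$ is not an eigenvector of $B$.

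*Step 1: reaching (E$_1$).* Let $e$ point from $z_1$ to $z_2$, and let $e_0$ be a unit vector at angle $\pi/4$ to $e$. Take $x_0=z_1-(100/101)e_0$ and $g_0=-100e_0$, and choose $f_0$ so that $\rho_0=1$. Then $x_1=z_1$, $\tau_1=50$ and $B_1=I+100e_0e_0^T+O(\gamma)$. Thus (E$_1$) holds when $r_1$ is small.

Now assume (E$_j$). Every iterate of stage $j$ is assigned the value

$$L(x)=h_j-\gamma e^T(x-a).$$

*Step 2: erasing the matrix.* The starting pair is admissible. Make $\kappa$ steps as in Lemma 8, with a small $\eta$. By (12), their ratios are

$$\rho=1+\frac{\beta}{2\tau+\beta}+O(\eta),\qquad 0<\beta<200.$$

They are therefore accepted, and $\tau$ never exceeds 100.

Let $\eta\to0$ along a sequence for which these iterates converge and the final $\tau$ is constant. In the limit, each step strictly increases $e^Tx$, and their total length is less than $2^\kappa r$. The limiting final state has gradient $-\gamma e$, matrix $0$, and $\tau\in[2^{-\kappa}\sigma,100]$.

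*Step 3: a model for the rest of the stage.* Fix a unit vector $w\perp e$. Continue from the limiting state with constant gradient $-\gamma e$ and the following prescribed matrices.

- Make one step with $B=0$. It is parallel to $e$ and has length at most $2^\kappa r$.
- Make $100/\sigma$ steps with $B=-75ww^T$. Before each of them, (3) fails until $\tau=100$. Each step equals $\gamma e/100$, so their total length is $r$.
- Make steps with $B=0$ and $\tau=50,25,\dots,2\sigma$. Their total length is less than $r$, and the last has length $r/2$.

All these steps have $\rho=1$. They end at a point $\bar x$ with $\|\bar x-a\|<\Theta r$ and $\tau=\sigma$. This is the last iterate of the stage.

Put $D=e^T(z_{j+1}-\bar x)$. By (13) and (E$_j$), we have $D_j/2\le D\le2D_j$ and $D\ge800r$. Prescribe the gradient $-\chi\gamma e$ at $\bar x$, where

$$\chi=\frac{3D}{2D+r}\in(1.4,\,1.5).$$

Take as the next matrix $yy^T/y^Ts=-2(\chi-1)\sigma ee^T$. Then (3) holds, and the next step is $\chi r(3-2\chi)^{-1}e=De$.

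The point $a'=\bar x+De$ satisfies $\|a'-z_{j+1}\|<(2^\kappa+1)r<\Theta r$. Assign it the value $h_{j+1}$. For this step,

$$\mathrm{pred}\le\sigma D^2\le2^pD_j^p,\qquad L(\bar x)-h_{j+1}\ge2^{p+2}D_j^p-\Theta r^p\ge(2^{p+2}-1)D_j^p .$$

Thus $\rho\ge3$. The step is accepted and $\tau$ becomes $2\sigma$.

At $a'$ prescribe the gradient $-\gamma'e'$, where $\gamma'=r_{j+1}^{p-1}\le\gamma$. The gradient difference is $y=\chi\gamma e-\gamma'e'$. Choose the unit vector $e'$ close to the direction of $z_{j+2}-a'$, with $e'\ne\pm e$ and $y^Te'\ne0$.

Since $y^Te\ge0.4\gamma$ and $\|y\|\le2.5\gamma$, the matrix $yy^T/y^Ts$ is positive semidefinite and has norm at most $16\gamma/D<1$. The vector $e'$ is not one of its eigenvectors. Hence the model satisfies all of (E$_{j+1}$) except positive definiteness.

*Step 4: realizing the model by BFGS updates.* The model has finitely many iterations, and every test in it is decided strictly. We perturb it twice.

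First, we replace each prescribed matrix after the initial zero matrix by $yy^T/y^Ts$, where $s$ is the preceding step and $y$ is a small change of the gradient. To approximate $0$, take $y=\delta s$. To approximate $-75ww^T$, use (14) with the minus sign and the projection of $\sqrt{75}\,w$ onto $s^\perp$. This works because the preceding model step is parallel to $e$.

At each such update, choose $\delta>0$ with $y^T(g+y)\neq0$. This excludes only finitely many values of $\delta$. Keep the gradients prescribed at $\bar x$ and $a'$. As all the $\delta$'s tend to zero, the resulting run tends to the model.

If $B$ has rank one and $Bg\ne0$, then $s^TBs\neq0$ and the first two terms of (4) cancel. Thus every update of this run after the first is exactly (4), with nonzero denominators. Moreover, $s^TBs$ has the same sign as the preceding $y^Ts$.

Second, fix these small $\delta$'s and the resulting gradients. Start from the actual final state of Step 2, and use (4) throughout. In the first update, the first two terms of (4) form a matrix between $0$ and $B$, which tends to zero with $\eta$. All later updates are continuous. Hence the actual run tends to the rank-one run as $\eta\to0$.

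It remains to check positive definiteness at the end. The first two terms of (4) induce a form $\bar G$ on $\mathbb R^\kappa/\mathbb Rs$. The matrices before and after the update are congruent to

$$(s^TBs)\oplus\bar G\qquad\text{and}\qquad (y^Ts)\oplus\bar G,$$

respectively. The actual run starts with $B\succ0$ and inherits the sign property above. By induction and Sylvester's law of inertia, $\bar G\succ0$ at every update. The last $y^Ts$ is positive, so the last matrix is positive definite.

Taking first the $\delta$'s and then $\eta$ small enough, we obtain (E$_{j+1}$). All matrices have norm below 200, and the stage has the following properties.

- **(a)** It has at least $1/\sigma$ distinct iterates. They lie within $2\Theta r_{j-1}$ of $z_j$, their values differ from $h_j$ by at most $\Theta r^p$, and their gradient norms lie in $[\gamma/2,2\gamma]$.
- **(b)** Its last iterate is at distance at least $r/3$ from the others.
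- **(c)** At the other iterates, $\|g+\gamma e\|\le\zeta^{p-1}$, where $\zeta>0$ is the least distance between two of the stage's points.

*Step 5: interpolation.* We check that any two points $x,x'$ of the run satisfy

$$|f_x-f_{x'}-g_{x'}^T(x-x')|\le C\|x-x'\|^p,\qquad \|g_x-g_{x'}\|\le C\|x-x'\|^{p-1}. \tag{15}$$

Within one stage, the values come from $L$. Thus (15) follows from (c) if neither point is the last one, and from (a) and (b) otherwise.

For points in stages $i<j$, (a) and (13) give $\|x-x'\|\ge\|z_i-z_j\|/2\ge r_i$. Both gradients have norm at most $2r_i^{p-1}$, and

$$|f_x-f_{x'}|\le h_i-h_j+2\Theta r_i^p\le C\|z_i-z_j\|^p .$$

This gives (15). The point $x_0$ is at a positive distance from the rest of the run and only affects $C$. By continuity, (15) still holds after adding the origin with zero value and zero gradient.

We now use Whitney's extension theorem [16, Chapter VI, Theorem 4], with all prescribed derivatives of order at least two equal to zero. It states that data satisfying (15) on a compact set extend to a function $f$ of order $p$ on $\mathbb R^\kappa$ that has these values and gradients, and zero Hessian, on the set.

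Every rejection in our run comes from (3), so no other function values are used. Algorithm 1 therefore produces exactly this run on $f$.

*Step 6: counting iterations.* For small $\epsilon$, let $l$ be the largest index with $R_l^{p-1}/2>\epsilon$. Then $R_l^{p-1}\le C\epsilon$. By (a), all gradient norms through the end of group $l$ exceed $\epsilon$. Since $(p-1)q'=p-2+\kappa'$,

$$K(\epsilon)\ge n_lR_l^{2-p}=n_lR_l^{\kappa'}\,\big(R_l^{p-1}\big)^{-q'}\ge n_lR_l^{\kappa'}\,(C\epsilon)^{-q'} .$$

As $n_lR_l^{\kappa'}\to\infty$, the lemma follows. ∎

Together, the two constructions show that Theorem 1 is sharp.

**Theorem 2.** *Let $p>2$, $\kappa\ge1$ and $0<q'<q(p,\kappa)$. There is a problem (1), with $f$ of order $p$ and $S_f$ bounded, on which Algorithm 1 is well defined, generates bounded BFGS matrices, converges to a KKT point of corank $\kappa$, and satisfies*

$$\sum_{k\in\mathcal A}\|g_k\|^{q'}=\infty,\qquad K(\epsilon)\ge\epsilon^{-q'}\quad\text{for all small }\epsilon .$$

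*If $p\ge3$, this problem satisfies all the assumptions of the main theorem of [11]. If $\kappa=1$, one can take $f\in C^\infty$.*

**Proof.** Use Lemma 6 if $\kappa=1$. Otherwise use Lemma 9, increasing $q'$ if necessary.

Outside a ball containing the run, join $f$ to $\|x\|^2$ by a smooth cutoff. This makes the level sets bounded and, for $p\ge3$, makes the Hessian globally Lipschitz. Add constraints as described at the start of this section.

If the series converged, the derivation of (11) would give $K(\epsilon)=o(\epsilon^{-q'})$, a contradiction. ∎

## 5 Conclusion and Future Work

For bounded matrices and a bounded level set, the worst-case exponent of Ptctr is exactly $\min\{2,1+(\kappa-1)/(p-1)\}$. This improves on the known exponent 2 whenever the smoothness order exceeds the corank, and in particular for every $C^\infty$ objective. In the remaining cases, Theorem 2 shows that the exponent cannot be improved.

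The bounds are asymptotic. Their constants depend on $f$ and can grow rapidly with $p$ and the dimension, so useful explicit constants remain to be found. The slow examples also rely on negative eigenvalues created by the BFGS update. We do not know whether the same exponents are attained when the update is safeguarded to remain positive definite.
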